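# Approximate Symmetric Model Counting: A Closed Formula for Every Self-Join-Free Clause

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric weighted first-order model counting (WFOMC) asks for the total weight of the models of a fixed sentence over a domain of size $n$. We study its relative approximation for a single clause, or equivalently for the probability that a conjunctive query fails. Our main result is a closed asymptotic formula. For every equality-free clause without self-joins, and all fixed positive weights, the probability of the clause equals $p^{n^r}\prod_i\Delta_i^{n^{t_i}}$ up to a factor $1+O(e^{-n^\gamma})$, for every $\gamma<1$. The constants are read off the hypergraph of the clause and the weights. Neither acyclicity nor a bound on the arity is needed. For these clauses we also obtain an approximate sampler and a limit law for conditional probabilities. Self-joins change the picture: one positive, unweighted clause cannot be approximated within a factor $2^n$ in polynomial time unless ETIME = NETIME. The same construction gives a conjunctive query whose unweighted model count is #P₁-complete.

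## 1 Introduction

Probabilistic knowledge bases impose a few rules on a large population of objects, and answering a query means conditioning on those rules. Beame, Van den Broeck, Gribkoff and Suciu [3] studied the counting problem behind this task. Tuples are chosen independently, with probabilities that depend only on the relation name, and one computes the probability of a fixed sentence $\Gamma$ over a domain of size $n$. Inference in a Markov Logic Network then takes the form $\Pr(\Phi\wedge\Gamma)/\Pr(\Gamma)$.

The simplest rule is a clause, which is the dual of a conjunctive query $Q$. Its probability is typically exponentially small, so an additive estimate is useless. The Karp–Luby method [10] does not help either, because it gives a relative approximation of $\Pr(Q)$ and not of $\Pr(\neg Q)$.

**Example 1.1.** Consider the rule
$$\forall x\forall y\forall z\,\big(\mathrm{WorksFor}(x,y)\wedge \mathrm{BasedIn}(y,z)\Rightarrow \mathrm{LivesIn}(x,z)\big).$$
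Up to complementing a relation, it is the negation of the typed triangle query, which is conjectured in [3] to be hard to count. Our theorem shows that it has $(3+o(1))\,2^{2n^2+n}$ models, and it describes a typical one. One of the three variables is selected. For each value of that variable, one of the two literals containing it is made true throughout. All other tuples are random.

### Results on Data Complexity

Exact counting takes polynomial time for two-variable logic [19], for extensions of it [14, 15], and for $\gamma$-acyclic queries [3]. Small further extensions are #P₁-hard [3, 13, 16]. Beame et al. ask where the border lies among conjunctive queries without self-joins, and they give evidence that cycles are an obstacle.

We prove that for approximation at fixed positive weights, *every* query without self-joins is tractable. Its failure probability has a closed form with almost exponentially small relative error (Theorem 3.2).

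The restriction on self-joins cannot be dropped. Jaeger [9] proved that approximate inference is intractable for knowledge bases of weighted quantifier-free formulas, assuming ETIME ≠ NETIME. Under the same assumption we prove inapproximability for one positive clause with no weights (Theorem 3.1). That theorem also shows that unweighted model counting can be #P₁-complete for a conjunctive query, which answers a question in [3].

### 0-1 Laws

Beame et al. note that their hardness theorem obstructs a proof of Fagin's 0-1 law [6] by closed formulas. Conditional probabilities behave worse still, and in general have no limit [8]. For conditioning on a clause without self-joins, the approach by closed formulas succeeds. Over a vocabulary without nullary symbols, $\Pr(\Phi\mid\Gamma)$ converges for every first-order $\Phi$ (Theorem 4.1).

The closest earlier results come from combinatorics. Almost all triangle-free graphs are bipartite [5], and Kolaitis, Prömel and Rothschild [12] extended this to cliques and derived a 0-1 law. Structure theorems of this precision are known for particular hypergraphs, for example in [2, 17]. The container method [1, 18] applies generally, but its general form determines only the leading term of the logarithm of the count. Theorem 3.2 is a sharp result of this kind for all hypergraphs, in the partite setting that the absence of self-joins provides.

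The difficulty lies in ties between literals, which are typical of the unweighted problem. The cheapest ways to satisfy the clause are then tilings of a cube by subcubes. Such tilings need not come from decision trees [7], and they must be compared at every scale $n^{r-1},n^{r-2},\dots,1$. We use an encoding that passes from one scale to the next and charges each error to a larger saving. It borrows the idea of a fingerprint from the container method [11, 1, 18].

Section 2 gives the definitions. Section 3 treats data complexity, Section 4 treats sampling and limit laws, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Background

**Symmetric WFOMC.** Each relation symbol has fixed weights $w,\bar w>0$ for its present and absent tuples. Up to an explicit normalizing factor, $\mathrm{WFOMC}(\Gamma,n)$ is the probability $\Pr(\Gamma)$ when tuples over $[n]$ are present independently with probability $w/(w+\bar w)$. FOMC is the case in which all weights are 1. The input $n$ is unary, and #P₁ is the class of #P functions with unary input.

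A *clause* is a universally quantified, nonempty disjunction of relational literals. Clauses and conjunctive queries (CQs) contain no equality and no constants. A clause is *self-join-free* if no symbol occurs in it twice.

**Covers.** Let $\Gamma$ be a self-join-free clause with variable set $V$. Let $\Omega=[n]^V$, with uniform probability measure $\mu$. For $e\subseteq V$, an *$e$-tile* is a subset of $\Omega$ obtained by fixing the coordinates in $e$.

The hypergraph $\mathcal H$ of $\Gamma$ consists of the distinct variable sets of its literals. For $e\in\mathcal H$, an $e$-tile is *present* if its fixed values satisfy some literal with variable set $e$. Since there are no self-joins, tiles are present independently, with probabilities $p_e\in(0,1)$. The clause holds exactly when the set $A$ of present tiles covers $\Omega$.

**Tilings.** Let $H$ be a nonempty $r$-uniform hypergraph on $V$. An *$H$-configuration* $F$ is a set of $e$-tiles with $e\in H$. Put $F_e(y)=1$ if the $e$-tile through the point $y$ belongs to $F$, and $F_e(y)=0$ otherwise. Write $F(y)=(F_e(y))_{e\in H}$.

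A point $y$ is *defective* if $\sum_eF_e(y)\ne1$. The *defect* of $F$ is
$$\mathrm{def}(F)=n^r\mu(\text{defective points}).$$
A *tiling* is a configuration of defect zero, and it has exactly $n^r$ tiles. The *distance* between configurations is the size of their symmetric difference.

**Kernels.** Suppose $|H|\ge2$, and let $t<r$ be the largest size of an intersection of two distinct edges. A *kernel* is a $t$-set $f$ contained in at least two edges, and its *degree* is the number of edges containing it. By the choice of $t$, the sets $e\setminus f$ for $e\supseteq f$ are pairwise disjoint. Let $\Delta\ge2$ be the largest degree, and let $H'$ be the $t$-uniform hypergraph of kernels of degree $\Delta$.

A *block* is an $f$-tile for a kernel $f$. For such a block $b$ and an edge $e\supseteq f$, let $\mathrm{dens}_F(b,e)$ be the fraction of the $e$-tiles inside $b$ that belong to $F$.

**Nested tilings.** To *refine* an $H'$-tiling, choose for each of its blocks one of the $\Delta$ edges $e$ containing its kernel, and split the block into $e$-tiles. This produces an $H$-tiling, and the choices can be made in $\Delta^{n^t}$ ways.

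If $|H|=1$, there is one *plan* for $H$, and it produces the unique $H$-tiling. Otherwise a plan for $H$ is a plan for $H'$ followed by a refinement. The tilings produced by plans are called *nested*. The number $M(H)$ of plans satisfies
$$M(H)=1\ \text{ if }|H|=1,\qquad M(H)=\Delta^{n^t}M(H')\ \text{ otherwise.}$$

**Conventions.** Logarithms are natural and $n$ is sufficiently large. The notation $\tilde O$ hides powers of $\log n$. Implied constants, and the positive constants $c$, may depend on the clause, the weights and $\gamma$, but on nothing else.

## 3 Data Complexity

### 3.1 Lower Bounds

**Theorem 3.1.**

1. *There is a positive clause $\Xi$, with self-joins, such that $\mathrm{FOMC}(\Xi,n)$ cannot be approximated within a factor $2^n$ in deterministic polynomial time, unless ETIME = NETIME.*
2. *There is a CQ, with self-joins, whose FOMC problem is #P₁-complete.*

We use the following form of [3, Lemmas 3.8 and 3.9]. There is a function $g\in$ #P₁ such that every function in #P₁ is $g$ composed with a polynomial-time map on unary inputs. There is also a first-order sentence $\Theta$, whose models are linearly ordered by a symbol $<$, with $\mathrm{FOMC}(\Theta,n)=n!\,g(n)$.

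### 3.2 Upper Bounds

Let $r$ be the smallest size of an edge of $\mathcal H$, and let $p$ be the largest $p_e$ among edges of that size. Put
$$H_0=\{e\in\mathcal H:|e|=r,\ p_e=p\}.$$
As long as $|H_{i-1}|\ge2$, let $H_i=H_{i-1}'$, and let $t_i,\Delta_i$ be the corresponding values of $t,\Delta$. The edge size decreases at each step, so the process stops at some $H_\ell$ with one edge.

**Theorem 3.2.** *Let $\Gamma$ be a self-join-free clause with fixed positive weights. For every $0<\gamma<1$,*
$$\Pr(\Gamma)=\big(1+O(e^{-n^\gamma})\big)\;p^{\,n^r}\prod_{i=1}^{\ell}\Delta_i^{\,n^{t_i}}.$$

Table 1 gives examples. The error term is nearly optimal, since $\forall x\forall y(R(x)\vee T(y))$ has probability $2p^n-p^{2n}$ when both relations have probability $p$.

| Variable sets of the literals | Asymptotic probability |
|---|---|
| $\{x\},\{x,y\},\{y\}$ | $2\,p^n$ |
| a cycle of length $k\ge3$ | $k\,2^n\,p^{n^2}$ |
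| all pairs of $k\ge3$ variables | $k\,(k-1)^n\,p^{n^2}$ |
| all triples of four variables | $4\cdot3^n\,2^{n^2}\,p^{n^3}$ |

*Table 1: Theorem 3.2 when every literal is true with probability $p$.*

**Corollary 3.3.** *For a fixed self-join-free clause and fixed positive rational weights, WFOMC can be approximated deterministically with relative error $\varepsilon<1/2$ in time $n^{O(1)}+\exp((\log(2/\varepsilon))^{O(1)})$. For $\varepsilon\ge e^{-\sqrt n}$, the time is polynomial in $n$.*

Indeed, one outputs the formula if $n$ is at least a suitable constant and at least $\log^2(1/\varepsilon)$. Otherwise one enumerates all structures.

Theorem 3.2 rests on three lemmas, proved in Appendix A. Fix $\gamma$ and put $K=n^\gamma$.

Call a refinement $T$ of $T'$ *generic* if $\mathrm{dens}_T(b,e)\le3/4$ for every block $b$ and every edge $e$ containing its kernel, except when $b\in T'$ and $e$ is the edge chosen for $b$.

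**Lemma 3.4.** *For every $H'$-tiling, all but an $e^{-cn}$ fraction of its refinements are generic.*

The next lemma is the main step. It says that near-tilings are essentially no more numerous than plans.

**Lemma 3.5.** *Let $H$ be a nonempty uniform hypergraph.*

* *(a) For every $D\ge0$, the configurations of defect at most $D$ can be covered by $M(H)\exp(\tilde O(1+D/n))$ balls of radius $O(D)$.*
* *(b) There is a set $\mathcal E(H)$ of at most $M(H)e^{-cK}$ configurations such that every configuration of defect at most $K$ is within distance $O(K)$ of a nested tiling or of a member of $\mathcal E(H)$.*

A tile is *foreign* if its edge lies in $\mathcal H\setminus H_0$. The *excess* of a set $C$ of tiles is $|C|-n^r$ plus its number of foreign tiles. Every tile has measure at most $n^{-r}$, so a cover has at least $n^r$ tiles and nonnegative excess.

**Lemma 3.6.** *Let $F^0$ be an $H_0$-configuration and let $d\ge X\ge0$. Consider the event that the minimum excess of a cover $C\subseteq A$ equals $X$, and that the $H_0$-tiles of some minimizing $C$ are within distance $d$ of $F^0$. Its probability is at most*
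$$p^{n^r}\exp\big(-cX+\tilde O(1+d/n)\big).$$

### 3.3 Proofs

#### Proof of Theorem 3.1

We first express $g$ through an extremal problem for a union of queries. The following lemma is proved in Appendix B.

**Lemma 3.7.** *There are a vocabulary $\sigma$ whose symbols have a common arity $q$, CQs $Q_1,\dots,Q_J$ with no variable repeated inside an atom, and a polynomial $b$, such that the following holds for large $n$. Every structure on $[n]$ that falsifies all the $Q_j$ has at most $b(n)$ tuples, and exactly $n!\,g(n)$ of these structures have $b(n)$ tuples.*

We turn the union into one query by means of a cyclic symmetry. Let $\alpha$ bound the number of atoms of each $Q_j$, and put $L=\alpha|\sigma|$. A structure that falsifies some $Q_j$ lacks at least $n^q/\alpha$ tuples. To see this, assign the variables at random: each atom becomes a uniform tuple, and one of them is always absent.

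Choose a prime $m>2q+2$ and a colouring $\chi:\mathbb Z_m\to[J]$ with the following property. For every $I\subseteq\mathbb Z_m$ with $|I|\le L$ and every $\phi:I\to[J]$, there is an $h$ with $\chi(i-h)=\phi(i)$ for all $i\in I$. A random colouring works when $m$ is large. There are only polynomially many pairs $(I,\phi)$, and each fails with probability at most $(1-J^{-L})^{m/L^2}$, because $I$ has at least $m/L^2$ disjoint translates.

For each $R\in\sigma$, introduce a symbol $\hat R$ of arity $m+2q+1$. For an $m$-tuple $\mathbf s$, obtain $Q_j[\mathbf s]$ by replacing each atom $R(\mathbf x)$ with $\hat R(\mathbf s,\mathbf x,\mathbf z)$. Here $\mathbf z$ consists of $q+1$ existential variables used in that atom alone. With $\mathrm{rot}$ denoting cyclic rotation, define the CQ
$$Q=\exists\mathbf s\bigwedge_{i\in\mathbb Z_m}Q_{\chi(i)}[\mathrm{rot}^i\,\mathbf s].$$

For each value of $\mathbf s$, projecting away $\mathbf z$ gives a $\sigma$-structure $B$. A structure with $|B|$ tuples arises in $W^{|B|}$ ways, where $W=2^{n^{q+1}}-1$. Rotation has $n$ fixed points on $[n]^m$ and $N=(n^m-n)/m$ orbits of size $m$. The query fails exactly when it fails on each orbit, so
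$$\mathrm{FOMC}(\neg Q,n)=Z^N Z_0^{\,n}.\tag{1}$$
Here $Z_0$ is the sum of $W^{|B|}$ over the structures $B$ that falsify some $Q_j$. Thus $1\le Z_0<2^E$, where $E=|\sigma|n^{2q+1}$. The number $Z$ is the sum of $W^{\sum_i|B_i|}$ over the *failing* sequences $(B_i)_{i\in\mathbb Z_m}$, meaning those for which no $h$ satisfies $B_i\models Q_{\chi(i-h)}$ for all $i$.

A sequence fails if one of its members falsifies all the $Q_j$. Consider a failing sequence with no such member. More than $L$ of its members must falsify some $Q_j$. Otherwise we could let $\phi$ select a satisfied query for each of these members, and the property of $\chi$ would supply a shift $h$. Such a sequence therefore lacks more than $|\sigma|n^q$ tuples.

It follows that every failing sequence has at most
$$b^*=(m-1)|\sigma|n^q+b(n)$$
tuples. Equality holds exactly when one member is extremal in Lemma 3.7 and all other members are full. This happens for $m\,n!\,g(n)$ sequences. The total number of sequences is $2^{m|\sigma|n^q}<\sqrt W$. Hence the digit of $W^{b^*}$ in the base-$W$ expansion of $Z$ is $m\,n!\,g(n)$.

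*Item 1.* If $g(n)>0$, then (1) is at least $W^{Nb^*}$. If $g(n)=0$, it is at most $W^{Nb^*}W^{-N/2}2^{nE}$, which is less than $2^{-2n}W^{Nb^*}$. An approximation within a factor $2^n$ therefore decides whether $g(n)>0$. This puts every unary NP language in P, and so ETIME = NETIME [4]. Complementing all relations turns $\neg Q$ into a positive clause $\Xi$ with the same count.

*Item 2.* Let $Q'$ be $\bigwedge_jQ_j$ over fresh symbols, padded with the variables $\mathbf z$ but without $\mathbf s$. Its failure probability is $z_0=Z_0/2^E$. Let $z=\Pr(\neg Q)$. The $N$ orbits satisfy $Q$ independently, each with probability bounded below by a positive constant. Hence $z\le e^{-cN}<2^{-E}$. Now
$$1-\Pr(Q\wedge Q')=z_0+(1-z_0)z.$$
Rounding down to a multiple of $2^{-E}$ recovers $z_0$, and then $z$. From (1) we obtain $Z$ by extracting an integer root, and from $Z$ we read off $g(n)$. So FOMC for the CQ $Q\wedge Q'$ is #P₁-hard. Membership in #P₁ holds for every fixed sentence. ∎

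#### Proof of Theorem 3.2

The claimed main term is $\Lambda=M(H_0)\,p^{n^r}$. Let $\nu(A)$ be the number of plans for $H_0$ whose tiling is contained in $A$. Then $\mathbb E\,\nu=\Lambda$, so $\Pr(\nu\ge1)\le\Lambda$.

*Lower bound.* Choose a uniform plan, with tilings $T_\ell,\dots,T_0$, and draw $A$ conditioned on $T_0\subseteq A$. This *planted distribution* has density $\nu/\Lambda$ with respect to the original one. We claim that it gives $\nu=1$ with probability $1-O(e^{-cn})$. This is trivial for $\ell=0$, so let $\ell\ge1$.

By Lemma 3.4 we may assume that all the refinements are generic. For a pair $(b,e)$ of $H_0$ that was not chosen, at least $n/4$ of the $e$-tiles in $b$ then lie outside $T_0$. They are all present with probability at most $p^{n/4}$. By a union bound, we may assume that this happens for no such pair.

Any plan whose tiling lies in $A$ must now use the blocks of $T_1$, with the same choices. Genericity of $T_1$ forces it to use the blocks of $T_2$ with the same choices, and so on. This proves the claim, and hence
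$$\Pr(\nu=1)=(1-O(e^{-cn}))\,\Lambda.\tag{2}$$

*Upper bound.* It remains to bound the probability that $A$ is a cover and $\nu(A)=0$. Take a cover $C\subseteq A$ of minimum excess $X$, and let $F$ consist of its $H_0$-tiles. A defective point of $F$ is covered twice by $C$ or lies in a foreign tile. Therefore $\mathrm{def}(F)\le X$. By Lemma 3.5(b), one of the following cases holds.

1. *$X>K$.* Apply Lemma 3.6 to each ball of Lemma 3.5(a). The total probability is at most
$$\Lambda\sum_{X>K}\exp\big(-cX+\tilde O(1+X/n)\big)\le\Lambda e^{-cK/2}.$$

2. *$X\le K$, and $F$ is within $O(K)$ of a member of $\mathcal E(H_0)$.* By Lemma 3.6, the total probability is at most $(K+1)\Lambda\exp(-cK+\tilde O(1))$.

3. *$F$ is within $O(K)$ of a nested tiling $T$.* Then $S=T\setminus A$ is nonempty and has $O(K)$ tiles. Fix $T$ and $S$, and take an $e$-tile in $S$. If $\mathcal H=\{e\}$, then $A$ is not a cover. Otherwise consider the $n$ points of this tile whose remaining coordinates all equal $j$, for $j\in[n]$. No other edge is contained in $e$, so the other tiles through these points are all dist. None of them belongs to $T$, because $T$ is a tiling. The points are thus all covered with conditional probability at most $(1-\kappa)^n$, where $\kappa=\prod_{e'\in\mathcal H}(1-p_{e'})$. Summing over $T$ and $S$ gives at most $\Lambda\,n^{O(K)}(1-\kappa)^n\le\Lambda e^{-cn}$.

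Hence $\Pr(\Gamma)=(1+O(e^{-cK}))\Lambda$. Since $\gamma<1$ is arbitrary, the constant $c$ can be dropped. ∎

## 4 Sampling and Limit Laws

The proof also identifies the conditional distribution. Extend the planted distribution to databases: choose a uniform plan, and draw the database conditioned on every tile of its tiling being present. These conditions concern disjoint groups of tuples of bounded size. For rational weights, the distribution can therefore be sampled in expected polynomial time.

**Theorem 4.1.** *Let $\Gamma$ be a self-join-free clause with fixed positive weights.*

1. *For every $\gamma<1$, the planted distribution is within total variation distance $O(e^{-n^\gamma})$ of $\Pr(\,\cdot\mid\Gamma)$.*
2. *Suppose the vocabulary has no nullary symbols. Then $\Pr(\Phi\mid\Gamma)$ converges for every first-order sentence $\Phi$. The limit is a multiple of $1/\Delta_\ell$ if $H_\ell=\{\emptyset\}$, and it is 0 or 1 otherwise.*

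*Proof.* On the event $\nu=1$, the two distributions have densities $1/\Lambda$ and $1/\Pr(\Gamma)$. By (2) and Theorem 3.2, this event carries all but $O(e^{-n^\gamma})$ of both, and the ratio of the densities is $1+O(e^{-n^\gamma})$. This proves item 1.

For item 2, make all random choices in advance. For $i\ge1$, label every $H_i$-tile with an independent uniform choice among its $\Delta_i$ edges. Draw an unconditioned database. Also label every $H_0$-tile with independent values for its atoms, conditioned on the tile being present.

Whether a tile belongs to $T_0$ is a Boolean function of the labels of the tiles containing it. We use the conditioned values on $T_0$ and the unconditioned database elsewhere. Each label is a function of finitely many independent bits with fixed probabilities in $(0,1)$. The planted database is therefore defined by quantifier-free formulas, possibly with equality, in a symmetric tuple-independent structure.

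The only label of arity zero is the choice among $\Delta_\ell$ edges when $H_\ell=\{\emptyset\}$. Once it is fixed, the 0-1 law [6] applies, since the extension axioms hold almost surely for all fixed probabilities in $(0,1)$. Averaging over this label and using item 1 completes the proof. ∎

These results also cover a Markov Logic Network consisting of one self-join-free *soft* clause of weight $w>1$. The translation in [3, Example 1.2] replaces it by a hard clause with one fresh atom of weight $1/(w-1)$, and that clause is again self-join-free.

## 5 Conclusions

At fixed positive weights, every self-join-free clause has an asymptotically exact closed formula, and its typical models have a simple nested form. With self-joins, a single unweighted clause can be hard both to count and to approximate.

We leave three problems open. The first is to make Corollary 3.3 polynomial in $1/\varepsilon$ for all $\varepsilon$. The second is to allow evidence, or domains of different sizes. The third is to decide whether Theorem 3.1(1) holds over binary vocabularies.

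## A The Three Lemmas

### A.1 Proof of Lemma 3.4: Generic Refinements

Refine $T'$ at random. For a block of $T'$, the edges not chosen have density zero. Consider then a block $b\notin T'$ with kernel $f$, and an edge $e\supseteq f$. Index the $e$-tiles in $b$ by $\mathbb Z_n^{e\setminus f}$, and partition them into diagonals $\{z+j\mathbf 1:j\in\mathbb Z_n\}$.

Such a tile belongs to $T$ exactly when it lies in a block of $T'$ that chose $e$. The kernel of that block is a $t$-subset of $e$ other than $f$, so it meets $e\setminus f$. No such block can contain two tiles of one diagonal.

The tiles of a diagonal therefore belong to $T$ independently, each with probability at most $1/\Delta\le1/2$. By Hoeffding's inequality, more than $3n/4$ of them do so with probability at most $e^{-n/8}$. There are only polynomially many diagonals in all. ∎

### A.2 Proof of Lemma 3.5: Counting Near-Tilings

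We use induction on the edge size $r$. If $|H|=1$, every $F$ is at distance $\mathrm{def}(F)$ from the unique tiling, which proves both parts. Assume $|H|\ge2$.

**Anchors.** Let $s=\lceil\log^4n\rceil$. Choose independent uniform points $a^1,\dots,a^s\in\Omega$, the *anchors*, and put $Y_v=\{a^1_v,\dots,a^s_v\}$. A point $y$ is *low* if $y_v\notin Y_v$ for fewer than $t$ variables $v$. When $t=0$, there are no low points.

Let $b$ be a block with kernel $f$ and fixed values $x$.

* It is *fresh* if $x_v\notin Y_v$ for all $v\in f$. This has probability $\rho=(1-1/n)^{st}=1-\tilde O(1/n)$.
* Its *box* $B(b)$ is the product of the sets $Y_v\cup\{x_v\}$ for $v\in f$ and $Y_v$ for $v\notin f$.
* Its $i$th *probe* is the point that agrees with $x$ on $f$ and with $a^i$ elsewhere.

The probes are independent uniform points of $b$, and they are independent of whether $b$ is fresh. No fresh block contains a low point. If $b$ is fresh, all points of $B(b)\setminus b$ are low.

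For every fixed $U\subseteq\Omega$,
$$\mathbb E\,|\{\text{low points in }U\}|=\tilde O(n^{t-1}\mu(U)),\qquad \mathbb E\sum_b|B(b)\cap U|=\tilde O(n^t\mu(U)).\tag{3}$$
Indeed, there are $\tilde O(1)$ ways to specify which coordinates are taken from which anchors. For each of them, the resulting point is uniform when the remaining coordinates are uniform.

**Claim 1.** *Let $b$ be fresh, with kernel $f$. Suppose $F$ and $G$ have no defective point in $B(b)$, agree on $B(b)\setminus b$, and disagree somewhere in $B(b)$. Then there are distinct edges $e,e'\supseteq f$ with $F_e=G_{e'}=1$ throughout $B(b)\cap b$.*

*Proof.* If $e\not\supseteq f$, every $e$-tile that meets the box also meets $B(b)\setminus b$. So $F_e=G_e$ on the box. It follows that $\sum_{e\supseteq f}(F_e-G_e)=0$ on the product set $B(b)\cap b$. The summands depend on the pairwise disjoint coordinate sets $e\setminus f$, so each is constant. They are not all zero, so one equals $1$ and another equals $-1$. ∎

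A point $x$ is *spoiled* for $F$ and an anchor $a$ if $\prod_v\{x_v,a_v\}$ contains a defective point of $F$. Call $a$ *good* for $F$ if the spoiled points have measure at most $2^{|V|+1}\mathrm{def}(F)/n^r$. By Markov's inequality, some anchor is good with probability at least $1-2^{-s}$.

**Claim 2.** *Suppose $F$ and $G$ have defect at most $D$, agree on all low points and on all boxes of fresh blocks, and have a common good anchor $a$. Then their distance is $O(D)$.*

*Proof.* It suffices to show that $F(x)=G(x)$ whenever $x$ is spoiled for neither. If not, choose a point $y\in\prod_v\{x_v,a_v\}$ with $F(y)\ne G(y)$ and with $S=\{v:y_v\ne a_v\}$ minimal.

There are distinct edges $e,e'$ with $F_e(y)=G_{e'}(y)=1$. Resetting the coordinates outside $e$ to those of $a$ preserves the disagreement, so $S\subseteq e$. Similarly $S\subseteq e'$. Thus either $|S|<t$ or $S$ is a kernel. Then $y$ is low or lies in the box of a fresh block, a contradiction. ∎

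**Passing to the next scale.** The following definitions depend on $F$ but not on the anchors. The *value* $\mathrm{val}(b)$ of a block is the first edge that maximizes $\mathrm{dens}_F(b,e)$. Put
$$\varepsilon_b=1-\mathrm{dens}_F(b,\mathrm{val}(b)),\qquad\theta=1/\log^2n.$$
Call $b$ *pure* if $\varepsilon_b\le\theta$. A point $y$ is *private* to a pure block $b$ if $b$ is the only pure block containing it and $F_{\mathrm{val}(b)}(y)=1$. Let $\pi_b$ be the fraction of $b$ that is private to $b$.

Let $L(F)$ be the $H'$-configuration consisting of the pure blocks with kernel in $H'$, and put
$$\mathrm{loss}(F)=n^t\mu(\text{points that are not private to a block of }L(F)).$$
Then $\mathrm{def}(L(F))\le\mathrm{loss}(F)$ and $|L(F)|\le n^t+O(\mathrm{loss}(F))$.

**Claim 3.** *Fix an $H'$-configuration $L^0$ and numbers $D,h,d\ge0$. The configurations $F$ with $\mathrm{def}(F)\le D$, $\lceil\mathrm{loss}(F)\rceil=h$, and $L(F)$ within distance $d$ of $L^0$ can be covered by*
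$$\Delta^{n^t}\exp\big(-ch+\tilde O(1+(D+h+d)/n)\big)$$
*balls of radius $O(D)$.*

*Proof.* We encode $F$ by a sequence of choices, where the options at each step are determined by the earlier steps. The *length* of a code is the sum of the logarithms of the numbers of options. By Kraft's inequality, at most $e^z$ codes have length at most $z$. Every list is preceded by its size.

The *record* of a point $y$ consists of $F(y)$, the pure blocks through $y$, and their values. The code has six parts.

1. Write the anchors and the index of a good anchor, if there is one.
2. Write $\mathrm{val}(b)$ for every block $b\in L^0$ that is not fresh.
3. At a low point lying in exactly one block $b$ of $L^0$, the decoder guesses that $b$ is the only pure block there and that only the $\mathrm{val}(b)$-tile covers the point. At other low points it makes a fixed guess. List the low points where the guess is wrong, with their records.
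4. List the fresh blocks whose box contains a defective point, with the values of $F$ on these boxes.

For each remaining fresh block $b$, the decoder knows $F$ on $B(b)\setminus b$. If there is only one extension to the box without defective points, nothing more is needed. Otherwise call $b$ *ambiguous*. By Claim 1, some edge $e(b)$ containing its kernel has $F_{e(b)}=1$ throughout $B(b)\cap b$, and this edge determines the extension.

The decoder also knows every other pure block through the first probe of $b$, together with its value. Such a block has a kernel $f'$ different from the kernel $f$ of $b$. It contains a low point, obtained from the probe by resetting one coordinate in $f\setminus f'$ to an anchor value.

5. If $b$ is ambiguous and another pure block contains its first probe, the decoder guesses that $e(b)$ is the value of the first such block. List the blocks where this guess is wrong, with $e(b)$.
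6. Write $e(b)$ for every other ambiguous block.

By Claim 2, two configurations with the same code, in which the indicated anchor is good for both, are at distance $O(D)$. We now bound the expected length for a fixed $F$.

*Parts 1 and 2.* Part 1 has length $\tilde O(1)$. Part 2 has expected length
$$(1-\rho)|L^0|\log\Delta\le(1-\rho)n^t\log\Delta+\tilde O((h+d)/n).$$

*Parts 3 and 4.* The guess in part 3 is correct at every nondefective point that is private to a block of $L(F)$ and lies in no block of $L(F)\triangle L^0$. The other points have measure at most $(h+d)/n^t+D/n^r$. By (3) and $t<r$, parts 3 and 4 have expected length $\tilde O(1+(D+h+d)/n)$.

*Part 5.* If a guess is wrong, the probe $y$ lies in a pure block $b'$ with $F_{\mathrm{val}(b')}(y)=0$. Such points have measure at most $n^{-t}\sum_{b'\text{ pure}}\varepsilon_{b'}$. The expected length is therefore at most
$$O(\log n)\Big(1+\sum_{b\text{ pure}}\varepsilon_b\Big).\tag{4}$$

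*Part 6.* A block that is not pure occurs here with probability at most $|H|(1-\theta)^s$. A pure block occurs with $e(b)\ne\mathrm{val}(b)$ with probability at most $\theta^s$. These cases contribute $o(1)$ in total.

In the remaining case, $b$ is fresh, its first probe is private to it, and $F_{\mathrm{val}(b)}=1$ at all its other probes. Writing $\deg b$ for the degree of its kernel, the expected length is at most
$$o(1)+\rho\sum_{b\text{ pure}}\pi_b(1-\varepsilon_b)^{s-1}\log\deg b.\tag{5}$$
The numbers $\pi_b$ sum to $n^t-\mathrm{loss}(F)$ over $L(F)$. Over the other pure blocks, whose degree is at most $\Delta-1$, they sum to at most $\mathrm{loss}(F)$. Hence
$$\sum_{b\text{ pure}}\pi_b\log\deg b\le n^t\log\Delta-\mathrm{loss}(F)\log\frac{\Delta}{\Delta-1}.\tag{6}$$

It remains to pay for the sum in (4). Suppose first that $\pi_b\ge1/2$. Since $\varepsilon_b\le\theta$ and $s-1\ge1/\theta$,
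$$1-(1-\varepsilon_b)^{s-1}\ge\varepsilon_b/(2\theta).$$
So the factor $(1-\varepsilon_b)^{s-1}$ in (5) saves at least $c\,\varepsilon_b\log^2n$, which exceeds the contribution of $b$ to (4).

If $\pi_b<1/2$, then at least half of $b$ is private to no block. Each point lies in $O(1)$ blocks, so there are $O(h)$ such pure blocks. They contribute $O(h\theta\log n)=O(h/\log n)$ to (4), and this is absorbed by the saving in (6).

Adding the six parts, the expected length is at most
$$n^t\log\Delta-ch+\tilde O(1+(D+h+d)/n).$$
Lengths are polynomially bounded, so conditioning on the existence of a good anchor changes the expectation by $o(1)$. Every $F$ therefore has a code within this bound whose indicated anchor is good. Take one ball for each such code. ∎

**Part (a).** For each integer $0\le h\le n^t$, the induction hypothesis covers the $H'$-configurations of defect at most $h$ by $M(H')\exp(\tilde O(1+h/n))$ balls of radius $O(h)$. Apply Claim 3 to their centres. The configurations with $\mathrm{def}(F)\le D$ and $\lceil\mathrm{loss}(F)\rceil=h$ are then covered by
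$$M(H)\exp\big(-ch/2+\tilde O(1+D/n)\big)\tag{7}$$
balls of radius $O(D)$. Sum over $h$.

**Part (b).** Let $\mathrm{def}(F)\le K$. By (7), the configurations with $\mathrm{loss}(F)>K$ need only $M(H)e^{-cK}$ balls. We put their centres in $\mathcal E(H)$.

Suppose $\mathrm{loss}(F)\le K$. By induction, $L(F)$ is within $O(K)$ of a member of $\mathcal E(H')$ or of a nested $H'$-tiling $T'$. In the first case, Claim 3 gives $M(H)\exp(-cK+\tilde O(1))$ balls, and we add their centres to $\mathcal E(H)$.

In the second case, refine $T'$ by choosing $\mathrm{val}(b)$ for each of its blocks, and call the resulting nested tiling $T$. As in the analysis of part 3 of the code, the set $U=\{y:F(y)\ne T(y)\}$ has measure $O(K/n^t)$.

*Suppose this refinement is not generic.* By Lemma 3.4 there are at most $M(H)e^{-cn}$ possibilities for $T$. By (3) and Markov's inequality, we can choose anchors, one of them good, so that only $\tilde O(K)$ low points and box points lie in $U$. Describe $F$ by $T$, the anchors, the index of the good anchor, and these points with their values under $F$. By Claim 2, this determines $F$ up to distance $O(K)$. So we add only $M(H)\exp(-cn+\tilde O(K))$ centres to $\mathcal E(H)$.

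*Suppose the refinement is generic.* With probability $1-o(1)$, the anchors have all of the following properties.

* No low point lies in $U$, and no box contains a defective point of $F$. This follows from (3), because $\tilde O(K/n)=o(1)$.
* Whenever $F_e$ or $T_e$ takes one value at all probes of a block, it takes that value on more than $3/4$ of the block. Each of the polynomially many possible failures has probability at most $(3/4)^s$.
* Some anchor is good for $F$. Every anchor is good for $T$.

Assume that $F$ and $T$ disagree on the box of a fresh block $b$. Claim 1 gives edges $e\ne e'$ with $F_e=T_{e'}=1$ and $F_{e'}=0$ at all its probes. Then $\mathrm{dens}_T(b,e')>3/4$, so genericity implies that $b\in T'$ and $e'=\mathrm{val}(b)$. But $\mathrm{dens}_F(b,e)>3/4$ and $\mathrm{dens}_F(b,e')<1/4$, contradicting the definition of the value.

Thus $F$ and $T$ agree on all these boxes. By Claim 2, their distance is $O(K)$. ∎

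### A.3 Proof of Lemma 3.6: The Cost of Excess

We first find a large subset of $C$ with a short description. We then bound the probability that $A$ extends this subset to a cover.

**A short description.** Let $e_1,\dots,e_m$ be all edges of $\mathcal H$ of size $r$, and let $G^0$ consist of the tiles of $C$ with these edges. Then $|G^0|\le n^r+X$ and $|G^0\triangle F^0|\le2d$. Put $\lambda=\lceil\log^2n\rceil$ and $s_i=\lambda^{m+1-i}$.

For $i=1,\dots,m$, draw $s_i$ new uniform anchors. They give $s_i$ probes in each $e_i$-tile, as in A.2. Obtain $G^i$ from $G^{i-1}$ by replacing its $e_i$-tiles as follows: include an $e_i$-tile exactly when one of its probes is not covered by the tiles of $G^{i-1}$ with other edges.

Let $u_i$ be $n^r$ times the measure left uncovered by $G^i$. Let $w_i$ be the number of $e_i$-tiles in $G^i\setminus G^0$. Since $C$ has at most $X$ tiles with larger edges, $u_0\le X/n$.

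At step $i$, let $\beta(x)$ be the fraction of the $e_i$-tile $x$ that is not covered by the other edges. The tile is omitted with probability $(1-\beta(x))^{s_i}$. We have
$$\sum_{x\notin G^0}\beta(x)=u_{i-1},\qquad \sum_{x\in G^0}(1-\beta(x))\le|G^{i-1}|-n^r+u_{i-1}.$$
The second inequality holds because its left side counts only points covered at least twice. Using $\beta(1-\beta)^s\le(1-\beta)/s$, we get, conditionally on the earlier steps,
$$\mathbb E\,w_i\le s_iu_{i-1},\qquad \mathbb E\,u_i\le u_{i-1}+\frac{X+\sum_{j<i}w_j+u_{i-1}}{s_i}.$$
By induction, $\mathbb E\,u_i=O(X/s_i)$ and $\mathbb E\,w_i=O(X/\lambda)$.

Call a tile *anchored* if one of its fixed coordinates equals the corresponding coordinate of an anchor. The procedure consults $G^0$ only on anchored tiles, because $e_j\not\subseteq e_i$ for $j\ne i$. The expected number of anchored tiles in $G^0\triangle F^0$ is $\tilde O(d/n)$. By Markov's inequality, we can fix anchors for which this number is $\tilde O(d/n)$ and $u_m+\sum_iw_i=O(X/\lambda)$.

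The set $C'=G^m\cap G^0\subseteq A$ is determined by $F^0$, the anchors, the anchored tiles of $G^0\triangle F^0$, and the set $G^m\setminus G^0$. It therefore belongs to a family, independent of $A$, of size
$$\exp\big(\tilde O(1+d/n)+O(X/\log n)\big).\tag{8}$$
Moreover, $|C'|\ge n^r-u_m-\sum_iw_i\ge n^r-O(X/\lambda)$.

**Extending to a cover.** Fix such a set $C'$, with $n^r+\alpha$ tiles of which $\phi$ are foreign. Its foreign tiles have edges of size $r$ and probabilities strictly below $p$. Hence
$$\Pr(C'\subseteq A)\le p^{n^r+\alpha}e^{-c\phi}.$$

Condition on $C'\subseteq A$. Repeatedly take the first point not covered by a tile known to be present, and reveal all tiles through it. Those revealed earlier are absent. So in each round, with conditional probability at least $\kappa=\prod_e(1-p_e)$, all of them are absent and $A$ is not a cover. The probability of surviving $y$ rounds is at most $(1-\kappa)^y$.

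If the process finds a cover after $Y$ rounds, that cover has excess at most $\alpha+\phi+2|\mathcal H|Y$. When the minimum excess is $X$, this forces $Y\ge(X-\alpha-\phi)/(2|\mathcal H|)$. Write $z_+=\max(z,0)$, and recall that $\alpha\ge-O(X/\lambda)$. The contribution of $C'$ is at most
$$p^{n^r}\exp\Big(-c\big(\alpha_++\phi+(X-\alpha-\phi)_+\big)+O(X/\lambda)\Big)\le p^{n^r}e^{-cX+O(X/\lambda)}.$$
Multiplying by (8) proves the lemma. ∎

## B An Extremal Encoding of $\Theta$

We prove Lemma 3.7.

**Removing existential quantifiers.** We use Scott's reduction, as in [3], together with least witnesses. Write $\Theta$ using only existential quantifiers. Working from the inside out, replace each subformula $\exists y\,\psi(\mathbf x,y)$ by a fresh atom $P(\mathbf x)$. Add a fresh symbol $S$ and the universal closures of
$$\psi(\mathbf x,y)\Rightarrow P(\mathbf x),\qquad S(\mathbf x,y)\wedge P(\mathbf x)\Rightarrow\psi(\mathbf x,y),$$
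$$S(\mathbf x,y)\wedge z<y\Rightarrow P(\mathbf x)\wedge\neg\psi(\mathbf x,z).$$
Together with the order axioms, this gives a universal sentence $\Psi$ over a vocabulary $\tau$.

In a model of $\Psi$, each new relation $S_1,\dots,S_k$ is a partial function. If it is total, then the corresponding $P$ has its intended meaning, and the function selects the least witness, or the least element when there is none. Thus every model satisfies
$$\sum_i|S_i|\le b_0(n):=\sum_in^{\mathrm{arity}(S_i)-1},$$
and exactly $n!\,g(n)$ models attain equality.

The sentence $\neg\Psi$ is a disjunction of *patterns*, that is, existentially quantified conjunctions of literals. Remove repeated variables inside atoms by introducing fresh variables and equalities. Then replace $x=y$ by $\neg(x<y)\wedge\neg(y<x)$, replace $x\ne y$ by $x<y\vee y<x$, and distribute. Add the pattern $x<y\wedge y<x$. A structure in which all distinct elements are comparable satisfies $\Psi$ exactly when it avoids these patterns.

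**The queries.** Let $q_0\ge2$ be the largest arity in $\tau$. Put $q=2q_0+1$ and $\omega=2qk+1$. The vocabulary $\sigma$ consists of the $q$-ary symbols $R^+,R^-$ for $R\in\tau$, together with $O_1,\dots,O_\omega$ and $U_1,\dots,U_k$. An atom written with fewer than $q$ arguments is padded with fresh existential variables. The queries are the existential closures of the following.

1. Every pattern, with $R$ replaced by $R^+$ and $\neg R$ by $R^-$. Also $R^+(\mathbf x)\wedge R^-(\mathbf x)$, where $\mathbf x$ has the arity of $R$.
2. $O_i(x,y)\wedge O_j(y,x)$ and $O_i(x,y)\wedge{<^-}(x,y)$, for all $i,j$.
3. For $S_i$ of arity $l$ and $\mathbf x=(x_1,\dots,x_q)$, the query $U_i(\mathbf x)\wedge S_i^-(x_1,\dots,x_l)$. Also $U_i(\mathbf x)\wedge O_j(x_1,x_h)$ and $U_i(\mathbf x)\wedge O_j(x_h,x_1)$, for all $j$ and all $h>l$.

**Counting tuples.** Consider a structure that falsifies all these queries. Let $u$ be the number of unordered pairs of distinct elements joined by no $O_j$ in either direction.

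* The symbols $R^\pm$ have at most $|\tau|n^q$ tuples. They have at least $n^{q-q_0}$ fewer if some $\tau$-tuple has neither sign.
* The symbols $O_j$ have at most $\omega(\binom n2-u)n^{q-2}$ tuples.
* The symbols $U_i$ have at most $kn^{q_0}+2qku\,n^{q-2}$ tuples. Indeed, in each such tuple either $x_h=x_1$ for all $h>l$, or some pair $\{x_1,x_h\}$ is one of the $u$ pairs.

Put $b_1(n)=|\tau|n^q+\omega\binom n2n^{q-2}$. For $n>k$ we have $n^{q-2}\ge n^{q-q_0}>kn^{q_0}$. A structure with at least $b_1(n)$ tuples therefore has $u=0$ and gives every $\tau$-tuple exactly one sign. By the queries in items 1 and 2, these signs define a model of $\Psi$. By item 3, $|U_i|\le|S_i|$.

The total is thus at most $b(n)=b_1(n)+b_0(n)$. Equality holds exactly when all the $S_i$ are total and every tuple permitted by the signs is present. Each of the $n!\,g(n)$ models of $\Psi$ with total $S_i$ gives exactly one such structure, and that structure falsifies all the queries. ∎
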